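# FULLY SEMIMONOTONE MATRICES AND THE STABILITY OF ISOLATED SOLUTIONS IN LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Gowda 1993 proved that an isolated solution of LCP$(M,q)$ is stable when $M$ is a $\mathbf P_0$-matrix. In this paper, we determine exactly which matrices have this property for every $q$: they are the fully semimonotone matrices. For such a matrix, we show that a solution set has at most one bounded component, and that this component has index $\pm1$. This answers a question of Gowda. We also show that $M$ is fully semimonotone if and only if, for every $q$, an isolated solution is the only solution. An example shows that, in contrast with the $\mathbf P_0$ case, a bounded component need not be the whole solution set.

*Key words.* Complementarity problem, degree, index, stability, fully semimonotone matrix.

## 1. Introduction.

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ satisfying

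$$x\ge 0,\qquad w:=Mx+q\ge 0,\qquad x^Tw=0. \tag{1}$$

Our general reference is Cottle, Pang and Stone 1992. Following Ha 1985, a solution is called *stable* if it is isolated and all problems with nearby data have solutions near it.

The main result of Gowda 1993 (Theorem 1 there) is that for a $\mathbf P_0$-matrix, every isolated solution is stable. It yields the observation of Cottle and Guu that the number of solutions is then zero, one or infinity. Later, Jones and Gowda 1998 proved that for a $\mathbf P_0$-matrix, a bounded component of the solution set is the whole set. Facchinei 1998 obtained this conclusion, together with stability, for nonlinear $\mathbf P_0$-problems. See also Gowda and Sznajder 1999.

The fully semimonotone matrices of Cottle and Stone 1983 form a class strictly larger than $\mathbf P_0$. (Definitions are given in §2.) For this class, stability of an isolated solution is known when the principal submatrix indexed by its support is nonsingular (Gowda and Pang 1992; Gowda 1993, Corollary 2). Gowda showed that the index is then $\pm1$ and asked whether nonsingularity is needed. Recently, Miri and Effati 2026 proved Stone's conjecture that a fully semimonotone matrix is a $\mathbf P_0$-matrix if all its feasible problems are solvable. We make no such solvability assumption.

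Our main result (Theorem 3) is that each of the following properties, required for all $q$, is *equivalent* to full semimonotonicity of $M$:

- every isolated solution is stable;
- every bounded component of the solution set has index $\pm1$;
- every isolated solution is the only solution;
- the number of solutions is zero, one or infinity.

Thus Gowda's question has an affirmative answer, and his Theorems 1 and 2 are extended to the largest class of matrices for which they hold. The usual approximation of $M$ by $\mathbf P$-matrices is not available here, since a limit of $\mathbf P$-matrices is a $\mathbf P_0$-matrix. Indeed, the examples in §5 show that the index can be $-1$ and that the connectedness theorem of Jones and Gowda fails for the larger class.

We use the following notation. The solution set of (1) is SOL$(M,q)$, the unit ball is $B$, and the identity matrix is $\mathrm{Id}$. We write $e$ for a vector of ones, $e_i$ for the $i$th unit vector, $x\wedge y$ for the componentwise minimum, and $\triangle$ for the symmetric difference. The *support* of a solution $x$ is $I=\{i:x_i>0\}$, and $M_{II}$ is its *supporting submatrix*. The solution is *nondegenerate* if $x+w>0$. The empty matrix has determinant one.

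## 2. Degree theory and principal pivots.

This section collects the known facts that we need. For degree theory, see Lloyd 1978 and Gowda 1993, §2. For pivots and matrix classes, see Cottle, Pang and Stone 1992.

**THE INDEX.** Let $\Gamma$ be a compact, relatively open subset of SOL$(M,q)$. An *isolating neighborhood* of $\Gamma$ is a bounded open set $\Omega\supseteq\Gamma$ with $\bar\Omega\cap\mathrm{SOL}(M,q)=\Gamma$. The degree at zero of $x\mapsto x\wedge(Mx+q)$ is the same over all such sets. We denote it by index$(M,q,\Gamma)$. It is zero when $\Gamma$ is empty, and it has the following properties.

(D1) Fix an isolating neighborhood $\Omega$. For $(M',q')$ near $(M,q)$, the set $\mathrm{SOL}(M',q')\cap\Omega$ is compact and has the same index as $\Gamma$.

(D2) A nondegenerate solution with $M_{II}$ nonsingular is isolated and has index $\operatorname{sgn}\det M_{II}$.

(D3) Let $q(t)$ be continuous on a compact interval, and let $Z=\{(t,x):x\in\mathrm{SOL}(M,q(t))\}$. If $Y$ is a compact, relatively open subset of $Z$, then the index of $Y_t:=\{x:(t,x)\in Y\}$ is independent of $t$. (This is homotopy invariance with a varying domain.)

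Since SOL$(M,q)$ is a finite union of polyhedra, each of its bounded connected components is compact and relatively open. We call such a component $\Gamma$ *stable* if, for every $\epsilon>0$,

$$(\Gamma+\epsilon B)\cap \mathrm{SOL}(M',q')\ne\varnothing$$

for all $(M',q')$ sufficiently near $(M,q)$. For a single point, this is Ha's definition. By (D1), a bounded component with nonzero index is stable.

**BASES.** An index set $\alpha$ is *admissible* for a solution $x$ if $w_i=0$ for $i\in\alpha$ and $x_i=0$ for $i\notin\alpha$. It is a *basis* if $M_{\alpha\alpha}$ is nonsingular. A *basis of $x$* is a basis that is admissible for $x$. In general, a solution need not have a basis.

Let $C_\alpha$ be the matrix whose $i$th column is $-Me_i$ for $i\in\alpha$ and $e_i$ otherwise. It is nonsingular exactly when $\alpha$ is a basis. If $\alpha$ is admissible for $x$, then $q=C_\alpha(x+w)$. Conversely, each $u\ge0$ *determines* a solution of LCP$(M,C_\alpha u)$, equal to $u$ on $\alpha$ and zero elsewhere. This solution is nondegenerate if $u>0$.

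We call $q$ *generic* if it lies in no proper subspace spanned by columns of $[\mathrm{Id},-M]$. Generic vectors are dense. For generic $q$, every solution is nondegenerate and its support is a basis, so there are finitely many solutions.

**PRINCIPAL PIVOTS.** Let $\alpha$ be a basis, and obtain $(x',w')$ from $(x,w)$ by exchanging $x_i$ and $w_i$ for $i\in\alpha$. Then $w=Mx+q$ is equivalent to $w'=M^\alpha x'+q^\alpha$, where $q^\alpha=C_\alpha^{-1}q$ and $M^\alpha$ is the *principal pivot transform*. The map $(q,x)\mapsto(q^\alpha,x')$ is linear and invertible, and it matches the solutions of the two problems. We have

$$(M^\alpha)_{\alpha\alpha}=M_{\alpha\alpha}^{-1},\qquad \det (M^\alpha)_{\gamma\gamma}=\frac{\det M_{\alpha\triangle\gamma,\,\alpha\triangle\gamma}}{\det M_{\alpha\alpha}}, \tag{2}$$

and $(M^\alpha)^\gamma=M^{\alpha\triangle\gamma}$ whenever this determinant is nonzero.

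**MATRIX CLASSES.** A $\mathbf P$-matrix has positive principal minors, and a $\mathbf P_0$-matrix has nonnegative ones. We call $M$ an $\mathbf R_0$-matrix if SOL$(M,0)=\{0\}$. In that case, the solution sets are uniformly bounded for bounded $q$.

The matrix $M$ is *semimonotone* if for each nonzero $x\ge0$ there is an $i$ with $x_i>0$ and $(Mx)_i\ge0$. It is *strictly semimonotone* if the last inequality can always be taken strict. The semimonotone matrices form a closed set, and the strictly semimonotone matrices form an open set. If $M$ is strictly semimonotone, then SOL$(M,q)=\{0\}$ for all $q\ge0$, and the whole solution set has index one for every $q$.

Finally, $M$ is *fully semimonotone* if $M^\alpha$ is semimonotone for every basis $\alpha$. This class contains $\mathbf P_0$ and is closed under taking principal pivot transforms and principal submatrices.

**LEMMA 1** (Cottle, Pang and Stone 1992, Theorem 6.6.6). *If $M$ is fully semimonotone, then a nondegenerate solution that has a basis is the only solution.*

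PROOF. After pivoting on the basis, we have $q>0$. A nonzero solution $x$ would satisfy $(Mx)_i=-q_i<0$ throughout its support, contrary to semimonotonicity. □

## 3. Stability at a bounded component.

We show that, for a fully semimonotone matrix, every bounded component contains a solution that has a basis. The proof uses a pivot to produce vanishing principal minors, and then the resulting zero pattern. Related devices appear in Miri and Effati 2026 (proof of Theorem 3.3) and, with shortest cycles, in Cao 2026.

**LEMMA 2.** *Let $A$ be a square matrix and $L$ a nonempty index set. Suppose that $\det A_{\gamma\gamma}=0$ whenever $\gamma$ meets $L$. Then there are an index $i\in L$ and a possibly empty index set $T$, disjoint from $L$, such that*

$$A_{jk}=0\qquad\text{for all }k\in T\cup\{i\},\ j\notin T.$$

PROOF. Form the directed graph with an arc $k\to j$ when $A_{jk}\ne0$, counting loops as cycles. Suppose that some $l\in L$ lies on a cycle, and let $\gamma$ be the vertex set of a shortest cycle through $l$.

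A nonzero term in the expansion of $\det A_{\gamma\gamma}$ corresponds to a partition of $\gamma$ into cycles. The cycle containing $l$ must use all of $\gamma$, so it is again a shortest cycle through $l$. It therefore visits the vertices of $\gamma$ in strictly increasing order of their distance from $l$, and this determines it. Thus the expansion has exactly one nonzero term, a contradiction.

Since no vertex of $L$ lies on a cycle, there is an $i\in L$ from which no vertex of $L$ can be reached by a path of positive length. Let $T$ be the set of vertices reachable from $i$ by such paths. □

**THEOREM 1.** *Let $M$ be fully semimonotone and let $\Gamma$ be a bounded component of* SOL$(M,q)$. *Then:*

(i) *Some point of $\Gamma$ has a basis, and no solution outside $\Gamma$ has one.*

(ii) *If $\alpha$ is a basis of any point of $\Gamma$, then* $\operatorname{index}(M,q,\Gamma)=\operatorname{sgn}\det M_{\alpha\alpha}$.

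(iii) *$\Gamma$ is stable, and it is the only bounded component.*

PROOF. Fix an isolating neighborhood $\Omega$ of $\Gamma$.

*Step 1. Reduction to the first assertion of* (i). Let $\alpha$ be a basis of a solution $x$, and take $u>0$ near $x+w$. By Lemma 1, the solution determined by $u$ is the only solution of LCP$(M,C_\alpha u)$. It is near $x$, and $C_\alpha u$ is near $q$. By (D1) and (D2), the index of $\Gamma$ is $\operatorname{sgn}\det M_{\alpha\alpha}$ if $x\in\Gamma$, and zero if $x\notin\Gamma$.

The whole theorem therefore follows once we know that every bounded component has a point with a basis. We prove this by induction on $n$. Assume the theorem for all smaller positive orders (no assumption when $n=1$), and suppose that no point of $\Gamma$ has a basis.

*Step 2. A perturbation of $q$.* Let $\mathscr A$ be the family of sets admissible for at least one point of $\Gamma$. For $\hat q$ near $q$, every set admissible for a solution of LCP$(M,\hat q)$ in $\bar\Omega$ belongs to $\mathscr A$. This follows from compactness, since there are finitely many index sets and admissibility is preserved in limits.

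Choose $\alpha_0\in\mathscr A$ with $C_{\alpha_0}$ of largest rank, and let $H\neq R^n$ be its column space. If $\alpha\in\mathscr A$ and the column space of $C_\alpha$ differs from $H$, then it meets $H$ in a proper subspace of $H$.

Take $x\in\Gamma$ for which $\alpha_0$ is admissible. We can choose $u>0$ arbitrarily near $x+w$ so that $\hat q:=C_{\alpha_0}u$ avoids these finitely many proper subspaces. Put

$$\hat\Gamma:=\mathrm{SOL}(M,\hat q)\cap\Omega .$$

This set is compact and relatively open in SOL$(M,\hat q)$. It is nonempty, since it contains the solution determined by $u$. By the choice of $\hat q$,

$$C_\alpha\text{ has column space }H\text{ whenever }\alpha\text{ is admissible for a point of }\hat\Gamma. \tag{3}$$

Let $U=\{i:e_i\notin H\}$ and $V=\{i:Me_i\notin H\}$. These sets are disjoint, because one of $e_i$ and $-Me_i$ is a column of $C_{\alpha_0}$. Let $W$ consist of the remaining indices. At every point of $\hat\Gamma$, with $w=Mx+\hat q$, we have

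$$x_i>0\quad(i\in U),\qquad w_i>0\quad(i\in V). \tag{4}$$

Indeed, if $x_i=0$ then some admissible set omits $i$, and if $w_i=0$ then some admissible set contains $i$. So (4) follows from (3).

*Step 3. The choice of a pivot.* For an index set $\alpha$, put $L(\alpha)=(U\setminus\alpha)\cup(V\cap\alpha)$. If $L(\alpha)$ is empty, then all columns of $C_\alpha$ lie in $H$, so $\alpha$ is not a basis. Choose a basis $\beta$ for which $L:=L(\beta)$ has the fewest elements. (Bases exist, the empty set being one.) Then $L\ne\varnothing$.

If $\gamma\subseteq L\cup W$ meets $L$, then $L(\beta\triangle\gamma)=L\setminus\gamma$ is smaller than $L$. Hence $\beta\triangle\gamma$ is not a basis, and by (2) the matrix $A:=M^\beta$ satisfies $\det A_{\gamma\gamma}=0$. Apply Lemma 2 to the principal submatrix of $A$ on $L\cup W$. We obtain $i\in L$ and $T\subseteq W$ such that

$$A_{jk}=0\qquad\text{for }k\in T\cup\{i\},\ j\in(L\cup W)\setminus T. \tag{5}$$

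From now on, $x$, $w$, $\hat q$ and $\hat\Gamma$ refer to the pivoted problem, so that $w=Ax+\hat q$. With $G:=(U\cup V)\setminus L$, statement (4) becomes

$$x_L>0\quad\text{and}\quad w_G>0\qquad\text{on }\hat\Gamma. \tag{6}$$

*Step 4. Continuation in $x_i$.* Fix $\bar x\in\hat\Gamma$. Let $Z$ be the set of vectors $x$ that agree with $\bar x$ outside $T\cup\{i\}$ and satisfy $x_T\wedge w_T=0$. The set $Y:=Z\cap\hat\Gamma$ is compact and contains $\bar x$.

We claim that $Y$ is relatively open in $Z$. Let $x\in Z$ be sufficiently near a point of $Y$. We check that $x_j\wedge w_j=0$ for each $j$.

- For $j\in T$, this is part of the definition of $Z$.
- For $j\in(L\cup W)\setminus(T\cup\{i\})$, both $x_j$ and $w_j$ have the same values as at $\bar x$, by (5).
- For $j=i$, (5) and (6) give $w_i=0$ and $x_i>0$.
- For $j\in G$, (6) gives $x_j=0$ and $w_j>0$.

Thus $x$ is a solution. As $\hat\Gamma$ is relatively open in the solution set, $x\in\hat\Gamma$, and the claim holds.

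If $T$ is empty, then $Z$ is a line, which has no nonempty compact open subset. So $T$ is nonempty. With $t=x_i$, the set $Z$ is described by

$$x_T\in\mathrm{SOL}(A_{TT},\,p+tA_{Ti}),\qquad t\in R,$$

for a fixed vector $p$. At $t=\bar x_i$, the slice $Y_t$ is nonempty, compact and relatively open in this solution set. It is therefore a union of bounded components. Since $A_{TT}$ is fully semimonotone and has order less than $n$, the slice is a single component of index $\pm1$. For large $t$, however, $Y_t$ is empty. This contradicts (D3). □

Taking $\Gamma$ to be a point answers the question that follows Corollary 2 in Gowda 1993.

**COROLLARY 1.** *Let $M$ be fully semimonotone. Then every isolated solution of* LCP$(M,q)$ *has a basis, has index $\pm1$, and is stable, whether or not its supporting submatrix is nonsingular.*

The next corollary is known; it is a special case of the theorem of Miri and Effati 2026. We record it for use in §4.

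**COROLLARY 2.** *A fully semimonotone $\mathbf R_0$-matrix is a $\mathbf P_0$-matrix.*

PROOF. Every basis is admissible for the isolated solution $0$ of LCP$(M,0)$. By Theorem 1(ii), every nonzero principal minor has the same sign as the empty minor. □

## 4. Cardinality of SOL$(M,q)$ corresponding to a fully semimonotone matrix.

Theorem 1 allows an unbounded component to coexist with the bounded one, and Example 2 below shows that this can happen. We now prove that it cannot happen when the bounded component is a point.

We need two lemmas. The first is a known property of almost semimonotone matrices (see Tsatsomeros and Wendler 2019, Chauhan and Dubey 2026). We include its short proof.

**LEMMA 3.** *Suppose that all proper principal submatrices of $A$ are semimonotone.*

(i) *If $x\ge0$ and $Ax<0$, then $x>0$.*

(ii) *$A$ fails to be semimonotone if and only if $A$ is nonsingular and $A^{-1}\le0$.*

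PROOF. In (i), the support of $x$ indexes a principal submatrix that is not semimonotone, so it is the whole index set.

Suppose that $A$ is not semimonotone. The convex set $\{x:Ax<0\}$ then meets the open positive orthant. By (i), it misses the boundary of the orthant, so it lies inside the orthant. It therefore contains no line, and $A$ is nonsingular. Moreover, $A^{-1}$ maps negative vectors to positive ones, so $A^{-1}\le0$. Conversely, if $A^{-1}\le0$, then $x=-A^{-1}e$ satisfies $x\ge0$ and $Ax<0$. □

The second lemma restricts the vectors whose signs $M$ can reverse.

**LEMMA 4.** *Let $M$ be fully semimonotone, and let $K$ be an index set that is empty or for which $M_{KK}$ is an $\mathbf R_0$-matrix. Suppose that $z\ne0$ and*

$$z_i(Mz)_i<0\quad\text{whenever }z_i\ne0. \tag{7}$$

*Then $z_i<0$ for some $i\notin K$.*

PROOF. For empty $K$, this is semimonotonicity. Let $K$ be nonempty, let $S$ be its complement, and suppose that $z_S\ge0$. Throughout this proof, $w$ stands for $Mz$.

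*Step 1. Elimination of $z_K$.* For $\theta\in[0,1]^K$, consider the equations

$$(1-\theta_k)z_k+\theta_kw_k=0\qquad(k\in K). \tag{8}$$

Put $\Theta=\operatorname{diag}(\theta)$ and $\Delta(\theta)=\mathrm{Id}-\Theta+\Theta M_{KK}$. By Corollary 2, $M_{KK}$ is a $\mathbf P_0$-matrix. Hence, for $\theta\in[0,1)^K$,

$$\det\Delta(\theta)=\sum_{\gamma\subseteq K}\det M_{\gamma\gamma}\prod_{k\in\gamma}\theta_k\prod_{k\in K\setminus\gamma}(1-\theta_k)>0 .$$

For these $\theta$, (8) gives $z_K=-\Delta(\theta)^{-1}\Theta M_{KS}z_S$, and so

$$w_S=N(\theta)z_S,\qquad N(\theta):=M_{SS}-M_{SK}\Delta(\theta)^{-1}\Theta M_{KS}. \tag{9}$$

The given vector $z$ satisfies (8) with $\theta_k=0$ when $z_k=0$, and $\theta_k=z_k/(z_k-w_k)\in(0,1)$ otherwise. It follows that $S$ is nonempty and $z_S\ne0$. By (7), $N(\theta)$ is not semimonotone. By continuity, the same is true at some point of the open cube $(0,1)^K$. We have no further use for the given vector, and $z$ will now denote a variable.

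Choose a minimal $S'\subseteq S$ such that $N(\theta)_{S'S'}$ fails to be semimonotone for some $\theta\in(0,1)^K$. Replacing $M$ by its principal submatrix on $S'\cup K$, we may assume that $S'=S$. Then Lemma 3 applies to $N(\theta)$ for every $\theta\in(0,1)^K$, and the set

$$\mathscr D:=\{\theta\in(0,1)^K:N(\theta)\text{ is not semimonotone}\}$$

is nonempty and open. By Lemma 3(ii), it consists of those $\theta$ in the open cube for which $N(\theta)^{-1}$ exists and is nonpositive.

*Step 2. The choice of a basis.* On the closed cube, define

$$p(\theta):=\det\begin{bmatrix}M_{SS}&M_{SK}\\ \Theta M_{KS}&\Delta(\theta)\end{bmatrix}.$$

On the open cube, $p=\det\Delta\cdot\det N$. Thus $\mathscr D$ is both open and closed relative to $\{\theta\in(0,1)^K:p(\theta)\ne0\}$.

The function $p$ is affine in each coordinate separately. Starting from a point of $\mathscr D$, move each coordinate in turn to $0$ or $1$, in a direction in which $|p|$ does not decrease. This gives a path on which $p\ne0$, ending at a vertex of the cube. Let $\beta\subseteq K$ be the set of coordinates equal to one at that vertex, and put $\alpha=S\cup\beta$. The value of $p$ at the vertex is $\det M_{\alpha\alpha}$, so $\alpha$ is a basis.

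For small $\eta>0$, the image of the path under $\theta\mapsto(1-2\eta)\theta+\eta e$ lies in the open cube, avoids the zeros of $p$, and starts in $\mathscr D$. Its endpoint $\theta^\eta$ therefore lies in $\mathscr D$, so that

$$N(\theta^\eta)^{-1}\le0\qquad\text{for all small }\eta>0. \tag{10}$$

Here $\theta^\eta_k=1-\eta$ for $k\in\beta$, and $\theta_k^\eta=\eta$ for $k\in K\setminus\beta$.

*Step 3. An auxiliary problem.* Obtain $(x,y)$ from $(z,w)$ by exchanging the coordinates in $\alpha$. Then $y=M^\alpha x$, $x_S=w_S$ and $y_S=z_S$. Fix $\epsilon>0$ and put

$$u_S=x_S,\qquad u_K=(1-\eta)x_K+\eta y_K,\qquad v=y+\epsilon x.$$

For small $\eta$, the linear map $x\mapsto u$ is invertible, so $v=Au$ for some matrix $A$. As $\eta\to0$, this matrix tends to $M^\alpha+\epsilon\,\mathrm{Id}$, which is strictly semimonotone. Fix $0<\eta<\min\{\epsilon,1/2\}$ so that $A$ is strictly semimonotone and (10) holds. Note that $u_K=0$ is exactly (8) with $\theta=\theta^\eta$.

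For $t\in[0,1]$, define $d(t)$ by $d(t)_S=-te$ and $d(t)_K=(1-t)e$. The set

$$Z:=\{(t,u):0\le t\le1,\ u\in\mathrm{SOL}(A,d(t))\}$$

is compact. We regard $x,y,z,w$ as linear functions of $u$, and claim that

$$(t,u)\in Z,\quad t>0,\quad z_S\le0\qquad\Longrightarrow\qquad z_S<0. \tag{11}$$

For $k\in K$, complementarity gives

$$\big((1-\eta)x_k+\eta y_k\big)(y_k+\epsilon x_k)=u_kv_k=-(1-t)u_k\le0 .$$

The left side would be positive if $x_ky_k\ge0$ and $(x_k,y_k)\ne(0,0)$. Hence either $z_k=w_k=0$ or $z_kw_k<0$. So (8), and with it (9), holds for some $\theta\in(0,1)^K$.

Feasibility gives $z_S+\epsilon w_S=v_S\ge te$. Since $z_S\le0$ and $t>0$, we get $w_S>0$. Thus $-z_S\ge0$ and $N(\theta)(-z_S)<0$. Lemma 3(i) now proves (11).

*Step 4. Continuation to $t=1$.* Since $d(0)\ge0$, the only solution at $t=0$ is zero. By compactness, for small $t_0>0$ all solutions at $t_0$ are near zero. They then satisfy $(Au+d(t_0))_K>0$, and hence $u_K=0$. By (9) and (10), each of them has

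$$z_S=N(\theta^\eta)^{-1}w_S=N(\theta^\eta)^{-1}u_S\le0 .$$

Let $Y=\{(t,u)\in Z:t\ge t_0,\ z_S\le0\}$. This set is compact, and by (11) it is relatively open in $Z\cap\{t\ge t_0\}$. Its slice at $t_0$ is all of SOL$(A,d(t_0))$, which has index one. By (D3), its slice at $t=1$ is nonempty. In view of (11), we obtain a vector $z\ne0$ with

$$0\le-z_S\le\epsilon w_S,\qquad \big((1-\eta)x_K+\eta y_K\big)\wedge(y_K+\epsilon x_K)=0. \tag{12}$$

These conditions are preserved under positive scaling, so we may take $\|z\|=1$.

Now let $\epsilon\to0$. Then $\eta\to0$, while $\alpha$ stays fixed. A limit point of the vectors in (12) is a unit vector $z$ with $z_S=0$ and $z_K\wedge w_K=x_K\wedge y_K=0$. Thus $z_K$ is a nonzero solution of LCP$(M_{KK},0)$, a contradiction. □

**THEOREM 2.** *Let $M$ be fully semimonotone. If $x^*$ is an isolated solution of* LCP$(M,q)$, *then* $\mathrm{SOL}(M,q)=\{x^*\}$.

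PROOF. By Corollary 1, $x^*$ has a basis. After pivoting on it, we may assume that $x^*=0$ and $q\ge0$. Let $K=\{i:q_i=0\}$. By Lemma 1, we may assume that $K$ is nonempty.

The matrix $M_{KK}$ is an $\mathbf R_0$-matrix. Otherwise, small positive multiples of a nonzero solution of LCP$(M_{KK},0)$, extended by zeros, would solve LCP$(M,q)$. By Corollary 2, $M_{KK}$ is also a $\mathbf P_0$-matrix.

Suppose that $y\ne0$ solves LCP$(M,q)$. For $\epsilon>0$, the matrix $M_{KK}+\epsilon\,\mathrm{Id}$ is a $\mathbf P$-matrix. Hence LCP$(M_{KK}+\epsilon\,\mathrm{Id},-\epsilon y_K)$ has a solution, which we extend by zeros to a vector $v^\epsilon\in R^n$.

We have $v^\epsilon\to0$ as $\epsilon\to0$. Indeed, if $\|v^\epsilon\|$ stayed away from zero along a sequence, a limit point of $v_K^\epsilon/\|v^\epsilon\|$ would be a nonzero solution of LCP$(M_{KK},0)$.

Put $z=y-v^\epsilon$, which is nonzero for small $\epsilon$. For $k\in K$, both

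$$\big(y_k,\,(My)_k\big)\quad\text{and}\quad\big(v^\epsilon_k,\,(Mv^\epsilon)_k+\epsilon v^\epsilon_k-\epsilon y_k\big)$$

are pairs of nonnegative numbers with product zero. Subtracting the pairs and multiplying the two differences, we get

$$z_k\big((Mz)_k+\epsilon z_k\big)\le0 .$$

So $z_k(Mz)_k<0$ whenever $z_k\ne0$.

For $i\notin K$, we have $z_i=y_i\ge0$. If $y_i>0$, then $(Mz)_i=-q_i-(Mv^\epsilon)_i$, which is negative for small $\epsilon$. Thus $z$ satisfies (7) and has no negative coordinate outside $K$. This contradicts Lemma 4. □

## 5. A stability characterization of fully semimonotone matrices.

It remains to show that the hypothesis on $M$ cannot be weakened. Part (ii) of the next lemma is close to the result of Jones and Gowda 1998 that a matrix whose solution sets are all connected is fully semimonotone.

**LEMMA 5.** *Suppose that $M$ is not fully semimonotone. Then:*

(i) *For some $q$, there is an isolated solution that is not stable, even when only $q$ is perturbed.*

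(ii) *For some generic $q$, there are at least two solutions.*

PROOF. Take a principal pivot transform that is not semimonotone, and a minimal principal submatrix of it that is not semimonotone. Let $\gamma$ index this submatrix. By Lemma 3, its inverse $N$ exists and is nonpositive. A further pivot on $\gamma$ gives a principal pivot transform $A$ of $M$ with $A_{\gamma\gamma}=N$. Both assertions are invariant under pivoting, so it is enough to prove them for $A$.

Let $p$ be zero on $\gamma$ and one elsewhere. If $p'$ is near $p$ and $x$ is a solution of LCP$(A,p')$ near zero, then $x$ vanishes outside $\gamma$, and

$$x_\gamma\ge0,\qquad Nx_\gamma+p'_\gamma\ge0 .$$

For $p'=p$, this forces $x=0$, since $N\le0$ has no zero column. For $p'_\gamma<0$, it is impossible. So zero is an isolated solution of LCP$(A,p)$ that is not stable. This proves (i).

Next let $p'_\gamma=-tNe$ with $t>0$ small, and let $p'$ equal one elsewhere. Since $N$ has no zero row, $p'>0$. Then LCP$(A,p')$ has two nondegenerate solutions with bases: zero, and the vector equal to $te$ on $\gamma$ and zero elsewhere. By (D1) and (D2), all vectors near $p'$ give at least two solutions. Choosing a generic one proves (ii). □

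We can now state the main result.

**THEOREM 3.** *For $M\in R^{n\times n}$, the following are equivalent.*

(a) *$M$ is fully semimonotone.*

(b) *For every $q$, each bounded component of* SOL$(M,q)$ *has index $\pm1$.*

(c) *For every $q$, each bounded component of* SOL$(M,q)$ *is stable.*

(d) *For every $q$, each isolated solution of* LCP$(M,q)$ *is stable.*

(e) *For every $q$, an isolated solution of* LCP$(M,q)$ *is its only solution.*

(f) *For every $q$,* SOL$(M,q)$ *is empty, a singleton, or infinite.*

PROOF. Theorem 1 gives (a) ⇒ (b), and (D1) gives (b) ⇒ (c). An isolated solution is a bounded component, so (c) ⇒ (d). Lemma 5(i) gives (d) ⇒ (a).

Theorem 2 gives (a) ⇒ (e). Every point of a finite set is isolated, so (e) ⇒ (f). Finally, a generic $q$ has finitely many solutions, so Lemma 5(ii) gives (f) ⇒ (a). □

We close this section with two examples. By Lemma 5(ii), a matrix is fully semimonotone if every generic $q$ gives at most one solution.

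**EXAMPLE 1** (singular supporting submatrix and index $-1$). Let

$$M=\begin{bmatrix}0&1&0&0\\0&0&1&-1\\-1&0&1&0\\1&0&0&1\end{bmatrix}.$$

The last two complementarity conditions say that $x_3=\max\{x_1-q_3,0\}$ and $x_4=\max\{-x_1-q_4,0\}$. Thus $w_2=g(x_1)$ for a nondecreasing function $g$. Also, a basis contains both or neither of the indices $1$ and $2$.

Let $q$ be generic. If $q_1>0$, then $x_1=0$, so $x_2=0$ and $x$ is determined. If $q_1<0$, then $x_2>0$, so $x_1>0$, $x_2=-q_1$ and $g(x_1)=0$. Two such solutions would give a whole interval of values of $x_1$, which is impossible for generic $q$. Hence $M$ is fully semimonotone.

For $q=(-1,0,1,-1)^T$, we have $g(x_1)=x_1-1$, and the only solution is $x^*=(1,1,0,0)^T$. Its supporting submatrix is singular. The set $\{1,2,3\}$ is a basis of $x^*$ with principal minor $-1$. So $x^*$ has index $-1$ and is stable, although neither Theorem 1 nor Corollary 2 of Gowda 1993 applies.

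**EXAMPLE 2** (a bounded and an unbounded component). Let

$$M=\begin{bmatrix}0&-1&1&0&0\\0&0&0&-1&0\\1&0&0&-1&0\\0&0&0&0&1\\0&1&-1&0&0\end{bmatrix}.$$

The cycles in the graph of $M$ have vertex sets $\{1,3\}$, $\{2,4,5\}$, $\{3,4,5\}$ and $\{1,\dots,5\}$. The first and last rows of $M$ add to zero. So the bases are the four sets in the table below, which lists conditions that $q$ must satisfy for a nondegenerate solution to have that support.

| Support | Necessary conditions |
|---|---|
| $\varnothing$ | $q_4>0,\ q_3>0$ |
| $\{1,3\}$ | $q_4>0,\ q_3<0$ |
| $\{2,4,5\}$ | $q_4<0,\ q_5<0$ |
| $\{3,4,5\}$ | $q_4<0,\ q_5>0$ |

The four cases exclude one another, so $M$ is fully semimonotone.

Now take $q=(1,2,1,0,1)^T$. If a solution had $x_5>0$, we would get in turn $x_4=0$, $x_2=x_3=0$ and $w_5=1$, which is impossible. So $x_5=0$. If $x_1>0$, then $x_2=1+x_3>0$. If $x_2>0$, then $x_4=2$ and $x_1\ge1$. It follows that SOL$(M,q)$ is the union of

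$$\{(0,0,b,1-a,0)^T:0\le a,b\le1,\ ab=0\}$$

and

$$\{(1+a,1+b,b,2,0)^T:a,b\ge0,\ ab=0\}.$$

The first set is a bounded component and the second is an unbounded one. Thus Theorem 2 does not extend from isolated solutions to bounded components.

## 6. Concluding remarks and open problems.

We have shown that stability of all isolated solutions and uniqueness of all isolated solutions describe the same class of matrices. Within this class, the $\mathbf P_0$-matrices are exactly those for which every isolated solution has index $+1$. This follows from Theorem 1(ii) and (D2).

Our results depend on the problem being linear. For example, $f(x)=(x_2-1,\,(x_1-1)^2)$ has a fully semimonotone Jacobian at every point, and $(1,1)$ is the only solution of $x\wedge f(x)=0$. Yet no solution remains when a positive constant is added to $f_2$. It would be of interest to find a class of nonlinear maps that contains the $\mathbf P_0$-functions and the fully semimonotone affine maps, and for which isolated solutions are stable.

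We leave two further questions open. Is the bounded component in Theorem 1 always contractible? Does Theorem 3 have an analogue for affine variational inequalities over a general polyhedron?
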